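# A Short Proof of Straggler Optimality for Sparsity-Preserving Matrix Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Ramamoorthy, Love and Brinton constructed low-weight random encodings that distribute $k$ unknown block products over $n$ devices. Their main theorem states that, with probability one, the results of any $k$ devices suffice for decoding. It assumes that the weight is at least $k(n-k+1)/n$ and, for matrix-matrix multiplication, that the weight for each matrix is a proper divisor, greater than one, of its number of blocks. We give a short proof for the same encodings and all of these parameters. A decoding failure would produce a small set that disconnects a directed torus. This is impossible, because some row and some column remain connected, and every remaining vertex can reach them and be reached from them. The argument replaces the sorting procedure and four-case estimate of the original proof, and Hall's marriage theorem is the only combinatorial result it quotes.

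## I. Introduction

When an edge server shares a large matrix product among several devices, the slowest devices, called stragglers, can determine the running time. Coding addresses this by making each returned result a linear equation in the $k$ blocks of the desired product. A scheme is straggler optimal if any $k$ of these equations determine all the blocks.

Polynomial codes [4] have this property, but they mix all the blocks of an input matrix and so lose its sparsity. Das, Ramamoorthy, Love and Brinton [1] showed that much less mixing suffices. They proved straggler optimality of a matrix-vector scheme [1, Theorem 1] and, under divisibility conditions, of a matrix-matrix scheme [1, Theorem 2]. The second is their main result. We reprove both by studying paths in a directed graph on the unknowns.

**Organization:** Sec. II fixes the model and discusses earlier work. Sec. III reduces resilience to connectivity. Secs. IV and V treat the two schemes, and Sec. VI concludes.

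## II. Problem Formulation, Background and Summary of Contributions

### A. Problem Formulation

Real matrices $\mathbf A$ and $\mathbf B$ are split into $k_A$ and $k_B$ block-columns. There are $k=k_Ak_B$ unknowns $\mathbf A_u^T\mathbf B_v$, which we identify with the *cells* $(u,v)$ of the torus
$$G=\mathbb Z_{k_A}\times\mathbb Z_{k_B}.$$
There are $n=k+s$ devices $W_0,\dots,W_{n-1}$, where $s\ge0$. Device $W_i$ is assigned sets $T_i\subseteq\mathbb Z_{k_A}$ and $S_i\subseteq\mathbb Z_{k_B}$ of sizes $\omega_A$ and $\omega_B$. It returns
$$\Big(\sum_{u\in T_i}r^A_{i,u}\mathbf A_u\Big)^T\Big(\sum_{v\in S_i}r^B_{i,v}\mathbf B_v\Big)=\sum_{(u,v)\in T_i\times S_i}r^A_{i,u}\,r^B_{i,v}\,\mathbf A_u^T\mathbf B_v. \tag{1}$$
The coefficients are drawn independently from a continuous distribution. Matrix-vector multiplication is the case $\mathbf B=\mathbf x$ and $k_B=\omega_B=1$, with every $r^B_{i,0}$ fixed at $1$.

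**Definition 1.** Device $W_i$ *covers* the cells of $T_i\times S_i$ and *misses* the others. The *weight* is $\omega=\omega_A\omega_B$. A scheme is *resilient to $s$ stragglers* if, with probability one, every $k$ of the equations (1) form an invertible system.

The weights in [1] are chosen to satisfy
$$\omega\ge\Big\lceil\frac{k(s+1)}{k+s}\Big\rceil. \tag{2}$$
This condition is necessary, since each cell must be covered at least $s+1$ times [1, Proposition 1].

### B. Existing Methods and Our Motivations

The matrix-vector scheme first appeared in [2]. A related matrix-matrix scheme for $s\le\max(k_A,k_B)$ appeared in [3]. The only earlier proof of the main theorem that we know is the one in [1].

**The original proof:** Its central step says that any $m_0\ge1$ of the first $k$ devices cover at least $\min(m_0+\omega-1,k)$ cells [1, Claim 4]. To show this, the devices are divided into $k_A$ classes, which are sorted by how many chosen devices they contain. Two further claims bound the new cells supplied by each class. An appendix then estimates the sum of these bounds in four cases. Our aim is to remove all of this counting.

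**Ideas from earlier work:** We keep from [1] the division of the devices into two groups and the count $\lfloor s\omega/k\rfloor$ for the second group. We also keep the standard passage from Hall's condition to a nonzero determinant, which Dau, Song, Dong and Yuen had used for sparse MDS codes [5, Lemmas 2 and 3].

Reading a sumset bound as the connectivity of a Cayley digraph is the viewpoint of Hamidoune's isoperimetric method [6]. Our digraph is a strong product. Špacapan [7] determined the connectivity of strong products of undirected graphs, and the minimum in (5) below resembles his formula. Routing through a surviving row or column is also a familiar idea for product graphs. No result of [1]–[7] is used in our proofs.

### C. Summary of Contributions

- We replace the central estimate of [1] by a direct connectivity argument (Lemma 2).
- We deduce both resilience theorems of [1], for the original job assignments and with no additional hypothesis (Theorems 1 and 2).
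- We also recover the range $k>s^2$, in which [1] drops the divisibility conditions (Corollary 1).

## III. Connectivity of the Encoding

Put
$$Q=\{0,\dots,\omega_A-1\}\times\{0,\dots,\omega_B-1\}\subseteq G,$$
and call $x+Q$ the *box* of the cell $x$. Split the devices into $\mathcal W_0=\{W_0,\dots,W_{k-1}\}$ and $\mathcal W_1=\{W_k,\dots,W_{n-1}\}$. A scheme is *cyclic* if $\mathcal W_0$ can be labelled bijectively by $G$ so that the device labelled $x$ covers exactly $x+Q$.

Let $\Gamma$ be the digraph on $G$ with an arc from each cell to every cell of its box. For $D\subseteq G$, write $\Gamma-D$ for the digraph left after deleting $D$. A digraph is *strongly connected* if each vertex can reach every other along a directed path.

**Proposition 1.** A cyclic scheme is resilient to $s$ stragglers if, for some integer $0\le\lambda<\omega$,

- (i) $\Gamma-D$ is strongly connected whenever $|D|<\lambda$, and
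- (ii) each cell is missed by at most $\lambda$ devices of $\mathcal W_1$.

*Proof.* Suppose that some $m\le k$ devices together cover a set $Y$ with $|Y|<m$. Let $X\subseteq Y$ be the set of labels of those in $\mathcal W_0$, and pick a cell $z\notin Y$. The other $m-|X|$ chosen devices all miss $z$, so $m-|X|\le\lambda$ by (ii). Since $m>|Y|\ge\omega>\lambda$, the set $X$ is nonempty. Put $D=Y\setminus X$. Then
$$|D|<m-|X|\le\lambda.$$
Every arc starting in $X$ ends in $X\cup D$. Hence no path in $\Gamma-D$ leads from $X$ to $z$, contradicting (i).

Thus any $m\le k$ devices cover at least $m$ cells. Hall's theorem [8] states that finitely many finite sets have distinct representatives if, for every $m$, any $m$ of them have a union of size at least $m$. So, given any $k$ devices, we can choose distinct cells $(u_i,v_i)\in T_i\times S_i$ for them.

Setting $r^A_{i,u_i}=r^B_{i,v_i}=1$ and their other coefficients to zero turns the matrix of their equations (1) into a permutation matrix. Its determinant is therefore a nonzero polynomial in the coefficients. Such a polynomial vanishes with probability zero, by induction on the number of variables and the finiteness of the root set in one variable. There are only finitely many choices of $k$ devices, so the result follows. ∎

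For condition (ii) we will use one consequence of (2). It gives $s\omega/k\ge s+1-\omega$, and the right side is an integer, so
$$s-\lfloor s\omega/k\rfloor\le\omega-1. \tag{3}$$

## IV. The Matrix-vector Multiplication Approach

Here $G=\mathbb Z_k$. Algorithm 1 of [1] takes equality in (2), so $1\le\omega\le k$. With entries reduced modulo $k$, it assigns
$$T_i=\begin{cases}\{i,\dots,i+\omega-1\},&i<k,\\ \{i\omega,\dots,(i+1)\omega-1\},&i\ge k.\end{cases}$$
This scheme is cyclic.

**Lemma 1.** Let $2\le w\le N$. The digraph on $\mathbb Z_N$ with arcs $u\to u+j$ for $0\le j<w$ stays strongly connected after at most $w-2$ vertices are deleted.

*Proof.* From each remaining vertex, the next remaining vertex in cyclic order is at most $w-1$ steps ahead. So the remaining vertices lie on a directed cycle. ∎

**Theorem 1** ([1, Theorem 1])**.** With $k=k_A$ and $\omega=\lceil k(s+1)/(k+s)\rceil$, the above scheme for $\mathbf A^T\mathbf x$ is resilient to $s=n-k_A$ stragglers.

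*Proof.* Apply Proposition 1 with $\lambda=\omega-1$. Condition (i) is Lemma 1, or is vacuous if $\omega=1$. Before reduction modulo $k$, the sets of $\mathcal W_1$ partition $s\omega$ consecutive integers into intervals of length $\omega\le k$. Each residue thus occurs in at least $\lfloor s\omega/k\rfloor$ of these sets, and (3) gives (ii). ∎

## V. The Matrix-matrix Multiplication Approach

### A. Structure of the Job Assignment

In our notation, Algorithm 2 of [1] assigns $T_i\times S_i=x_i+Q$, where $x_i\in G$ is given by
$$x_i=\begin{cases}\big(i,\ \lfloor i/k_A\rfloor\big),&i<k,\\ \big(i\omega_A,\ \lfloor i\omega_A/k_A\rfloor\,\omega_B\big),&i\ge k.\end{cases} \tag{4}$$
The list $x_0,\dots,x_{k-1}$ contains each cell once, so the scheme is cyclic. We call the $k_B$ sets $\mathbb Z_{k_A}\times\{v\}$ *rows*, and the $k_A$ sets $\{u\}\times\mathbb Z_{k_B}$ *columns*.

### B. Straggler Resilience Guarantee

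**Lemma 2.** Let $2\le\omega_A\le k_A$ and $2\le\omega_B\le k_B$. Then $\Gamma-D$ is strongly connected whenever
$$|D|<\lambda_0:=\min\{\omega-1,\ k_B(\omega_A-1),\ k_A(\omega_B-1)\}. \tag{5}$$

*Proof.* Call the cells outside $D$ *free*. All paths below use only free cells. By (5) and the pigeonhole principle, some row $R$ contains at most $\omega_A-2$ cells of $D$, and some column $C$ contains at most $\omega_B-2$. After a translation, they cross at the last cell $c=(k_A-1,k_B-1)$. A box that meets $R$ does so in $\omega_A$ cells, and one that meets $C$ does so in $\omega_B$ cells. Hence:

> $(*)$ A box that meets $R$ contains a free cell of $R$, and likewise for $C$.

*The free cells of $R\cup C$ can all reach one another.* Lemma 1 gives this within $R$ and within $C$. One of the cells $c-(j,0)$ of $R$, with $0\le j<\omega_A$, is free. Its box contains $c$, so by $(*)$ it has an arc to a free cell of $C$. Exchanging the two coordinates gives an arc from a free cell of $C$ to a free cell of $R$.

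*Every free cell can reach $R\cup C$.* Write cells as $(u,v)$ with $0\le u<k_A$ and $0\le v<k_B$. If the box of the current cell avoids the last row and the last column, it does not wrap around the torus. Its other $\omega-1$ cells then have larger coordinate sum. One of them is free by (5), and we move there. The sum cannot increase forever, so we arrive at a cell whose box meets $R\cup C$. Now apply $(*)$.

*Every free cell can be reached from $R\cup C$.* The reflection $x\mapsto 2c-x$ maps each of $R$ and $C$ to itself and reverses all arcs. Apply the preceding paragraph to the reflection of $D$, and reflect the paths back.

Any two free cells are therefore joined in both directions through $R\cup C$. ∎

**Example 1.** Take $k_A=k_B=4$ and $\omega_A=\omega_B=2$, as in the 20-device example of [1]. Then $\lambda_0=3$. Two deleted cells leave a whole row and a whole column untouched. They also cannot block all three moves $(1,0)$, $(0,1)$, $(1,1)$ out of any cell, or all three moves into it.

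**Theorem 2** ([1, Theorem 2])**.** Suppose that $\omega_A\mid k_A$, $\omega_B\mid k_B$, $1<\omega_A<k_A$, $1<\omega_B<k_B$, and that (2) holds. Then the scheme (4) for $\mathbf A^T\mathbf B$ is resilient to $s=n-k_Ak_B$ stragglers.

*Proof.* Apply Proposition 1 with $\lambda=\omega-1$. The integers $p=k_A/\omega_A$ and $q=k_B/\omega_B$ are at least $2$. Hence
$$k_B(\omega_A-1)\ge2\omega_B(\omega_A-1)\ge\omega,$$
and similarly $k_A(\omega_B-1)\ge\omega$. So $\lambda_0=\omega-1$, and Lemma 2 gives (i).

The $pq=k/\omega$ boxes $(a\omega_A,b\omega_B)+Q$, with $0\le a<p$ and $0\le b<q$, tile $G$. By (4), a device $W_i\in\mathcal W_1$ covers the tile with
$$a=i\bmod p,\qquad b=\lfloor i/p\rfloor\bmod q.$$
Any $pq$ consecutive values of $i$ give each tile once. Every cell is thus covered by at least $\lfloor s/(pq)\rfloor=\lfloor s\omega/k\rfloor$ devices of $\mathcal W_1$, and (3) gives (ii). ∎

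**Remark 1.** These hypotheses on the weights are those set out at the start of [1, Sec. V]. The further assumptions $s\le k$, $k_A\le k_B$ and $\omega_A\le\omega_B$ made in [1] were not used.

The condition $\omega_B<k_B$ appears in the text of [1] but not in its pseudocode, and it cannot be omitted. Take $k_A=k_B=\omega_B=4$, $\omega_A=2$ and $s=14$, so that (2) holds. Only $8+7=15$ devices involve $\mathbf A_0$. If $14$ of them straggle, one equation is left for the four unknowns $\mathbf A_0^T\mathbf B_v$.

### C. Extension to Weights without Divisibility

**Corollary 1.** Suppose that $1<\omega_A<k_A$, $\omega_A\le\omega_B\le k_B$ and $s\le\min(k_B,\omega-1)$. Then the scheme (4) is resilient to $s$ stragglers.

*Proof.* We have $k_B(\omega_A-1)\ge k_B\ge s$ and
$$k_A(\omega_B-1)\ge(\omega_A+1)(\omega_B-1)\ge\omega-1\ge s.$$
Thus $s\le\lambda_0$. In Proposition 1 with $\lambda=\lambda_0$, condition (i) is Lemma 2, and (ii) holds because $|\mathcal W_1|=s$. ∎

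If $k_A\le k_B$ and $k>s^2$, then $s<k_B$, and (2) gives $\omega>s$. The corollary therefore includes the setting of [1, Example 7].

## VI. Conclusion

The resilience theorems of [1] follow from two facts. The last $s$ devices rarely miss any given unknown, and the first $k$ devices define a digraph that small deletions cannot disconnect. In one dimension the second fact comes from a cycle, and in two dimensions from one row and one column. Lemma 2 needs no divisibility, so Proposition 1 also applies to other placements of the last $s$ boxes. A natural next question is for which weights those boxes can be placed so that each cell is missed at most $\lambda_0$ times.
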